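\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage{algorithm, algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}

\newcommand\E{\mathbb{E}}
\newcommand\prob{\mathbb{P}}
\newcommand\bigO{\mathcal{O}}
\newcommand\hist{\mathcal{H}}
\newcommand\truth{\theta^{\star}}
\newcommand\Pact{P^{\mathrm{active}}}
\newcommand\Ppas{P^{\mathrm{passive}}}

\title{A Counting Proof of the Regret Bound for Thompson Sampling\\
in Episodic Restless Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an episodic restless bandit, a learner pulls $N$ of $K$ Markovian arms per
round, and the arms reset every $L$ rounds. Jung and Tewari showed that Thompson
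sampling has Bayesian regret $\bigO(\sqrt{KL^3N^3T\log T})$ over $T$ rounds, for
every prior and every deterministic policy mapping. We give a one-page proof of
this theorem, with constant $10$. The key step compares the posterior sample
directly with the true parameter, by counting outcomes and applying the binomial
theorem. The proof needs no confidence sets, tail bounds, Bellman operators, or
burn-in period. An appendix uses the same step to obtain the further bound
$\bigO(LN\sqrt{KT}\log T)$.
\end{abstract}

\section{Introduction}

In a \textit{restless bandit} \citep{whittle1988}, every arm keeps changing its
state whether or not it is pulled. When only the pulled arms are observed, the
problem can be rewritten as a Markov decision process (MDP) that records the last
observation of each arm and its age \citep{ortner2012}. This MDP has
exponentially many states, so general bounds for \textit{Thompson sampling}
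\citep{thompson1933, osband2013} say little about it. \citet[Theorem 5]{jung2019}
obtain a polynomial bound in the episodic case by estimating each arm separately.

Their proof, the only one we know for this theorem, follows the plan of
\citet{osband2013}. It builds confidence sets around empirical means and carries
the errors through a Bellman recursion. Later work on neighboring problems also
relies on confidence sets. \citet{jung2019b} use them for restless bandits
without resets, \citet{tang2023} use likelihood-based ones for partially
observable MDPs, and \citet{goo2026} combine them with a variance argument to
reach the minimax rate in tabular MDPs.

In this paper, we prove the theorem of \citet{jung2019} from a more basic fact:
the expected reciprocal of the probability of an outcome is at most the number of
possible outcomes. Hence the true parameter rarely assigns a tiny probability to
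the observed number of successes, and the same goes for a posterior sample. By
the binomial theorem, two distant parameters cannot both have this property. A
coupling then turns closeness of parameters into closeness of values.

The ingredients have earlier sources. The posterior sampling identity
\eqref{eq:identity} and the resulting regret decomposition come from
\citet{russo2014} and \citet{osband2013}. The labels of
Section~\ref{sec:alg} are those of \citet{ortner2012} and \citet{jung2019}.
Lemma~\ref{lem:coupling} is a coupling form of the simulation lemma of
\citet{kearns2002}, and the closing Cauchy--Schwarz step is standard
\citep{jaksch2010, jung2019}. Counting outcomes is the method of types, which
\citet{seeger2002} and \citet{maurer2004} use for exponential moments in
PAC-Bayesian bounds, and the middle expression in \eqref{eq:binomial} is the
affinity of \citet{bhattacharyya1943}. What we add is the direct comparison of
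the sample with the truth in Lemma~\ref{lem:count}, and a count of pulls that
makes a burn-in period unnecessary.

\section{Problem setting}

There are $K$ arms with states in $\{0,1\}$. For each arm $k$, a system parameter
$\theta$ specifies an initial distribution $\rho_k$ and transition matrices
$\Pact_k$ and $\Ppas_k$. In every round the learner pulls $N$ distinct arms and
receives their current states as rewards. It observes nothing else. The pulled
arms then move according to their active matrices and the others according to
their passive matrices.

The $T=mL$ rounds are divided into $m$ episodes of length $L$, each of which
starts from fresh initial states. Given $\theta$, all initial states and
transitions use independent randomness. Logarithms are natural, and $0^0=1$.

\subsection{Bayesian regret and competitor policy}

A \textit{deterministic policy} $\pi$ chooses the arms as a function of the round
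and the history of the current episode. Its \textit{value} $V^\theta_\pi$ is its
expected total reward over one episode of the system $\theta$. A
\textit{deterministic policy mapping} is any measurable map $\mu$ from parameters
to such policies. We do not assume that $\mu(\theta)$ is optimal for $\theta$.

The true parameter $\truth$ is drawn from a known prior $Q$, which may correlate
the arms in any way. A learner that runs $\pi_l$ in episode $l$ has regret and
\textit{Bayesian regret}
\[
R(T;\truth)=\sum_{l=1}^m
\E\bigl[V^{\truth}_{\mu(\truth)}-V^{\truth}_{\pi_l}\bigm|\truth\bigr],
\qquad BR(T)=\E\,R(T;\truth).
\]

\section{Algorithm}
\label{sec:alg}

\begin{algorithm}[h]
\caption{Thompson sampling with a policy mapping \citep{jung2019}}
\label{alg:ts}
\begin{algorithmic}[1]
\FOR{$l=1,\dots,m$}
\STATE Let $\hist_l$ be the actions and observed rewards of the first $l-1$ episodes
\STATE Sample $\theta_l$ from the conditional law of $\truth$ given $\hist_l$
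\STATE Run $\pi_l=\mu(\theta_l)$ for one episode
\ENDFOR
\end{algorithmic}
\end{algorithm}

We need one fact about the algorithm and one about the arms. The first restates
step 3:
\begin{equation}
\label{eq:identity}
(\theta_l,\hist_l)\text{ and }(\truth,\hist_l)\text{ have the same law.}
\end{equation}

For the second, list the pulls in order of time, and by arm index within a round.
A pull of arm $k$ has \textit{label} $c=(k,r,n)$ if the previous pull of that arm
in the episode took place $n$ rounds earlier and paid $r$. If there is no
previous pull, the label is $(k,*,n)$, where $n$ is the current round of the
episode. Thus labels lie in
$\{1,\dots,K\}\times\{0,1,*\}\times\{1,\dots,L\}$, a set of size $3KL$. Put
\[
\omega^\theta(k,r,n)=\bigl[\Pact_k(\Ppas_k)^{n-1}\bigr]_{r,1},
\qquad
\omega^\theta(k,*,n)=\bigl[\rho_k(\Ppas_k)^{n-1}\bigr]_{1}.
\]
The label of a pull is determined by its \textit{past}, meaning the earlier
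rewards and the learner's draws so far. While an arm waits to be pulled, nothing
the learner sees depends on how that arm moves. So in the system $\theta$, the
Markov property gives
\begin{equation}
\label{eq:coin}
\prob(\text{the next pull pays }1\mid\text{past})=\omega^\theta(c),
\quad\text{where $c$ is its label.}
\end{equation}

\section{Regret bound}

We first compare the values of one policy in two systems.

\begin{lemma}{\bf(Per-episode coupling)}
\label{lem:coupling}
Let $c_1,\dots,c_{LN}$ be the labels in an episode of a deterministic policy
$\pi$ in the system $\theta$. For every $\theta'$,
\[
V^{\theta'}_\pi-V^\theta_\pi\le
LN\;\E\sum_{i=1}^{LN}\bigl|\omega^{\theta'}(c_i)-\omega^\theta(c_i)\bigr|.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:coin}, we can run $\pi$ in both systems from the same independent
uniform variables $U_i\in[0,1]$, letting the $i$th pull pay $1$ when $U_i$ is
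below its success probability. If the rewards first differ at pull $i$, then both
runs have label $c_i$ there, and $U_i$ lies between $\omega^\theta(c_i)$ and
$\omega^{\theta'}(c_i)$. Since $U_i$ is independent of $c_i$, the expected sum
above bounds the probability that the runs differ. Their total rewards differ by
at most $LN$.
\end{proof}

Let $N_l(c)$ be the number of pulls with label $c$ before episode $l$, and let
$\Delta_l(c)=|\omega^{\theta_l}(c)-\omega^{\truth}(c)|$. The next lemma is the
key step.

\begin{lemma}{\bf(Counting bound)}
\label{lem:count}
For every episode $l$ and label $c$,
\[
\E\exp\bigl(N_l(c)\Delta_l(c)^2/2\bigr)\le T^2.
\]
\end{lemma}

\begin{proof}
Write $a=\omega^{\truth}(c)$, $b=\omega^{\theta_l}(c)$, and $u=N_l(c)$, and let
$s$ be the total reward of these $u$ pulls. Let
$B_{j,i}(p)=\binom ji p^i(1-p)^{j-i}$.

Given $\truth$, the rewards with label $c$ begin with a prescribed word of $i$
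ones and $j-i$ zeros with probability at most $a^i(1-a)^{j-i}$. Indeed, by
\eqref{eq:coin}, each further pull with this label, if it occurs, pays $1$ with
conditional probability $a$. Summing over words gives
$\prob(u=j,\,s=i\mid\truth)\le B_{j,i}(a)$. Since $0\le s\le u<T$, the pair
$(u,s)$ has at most $T^2$ values, and each contributes at most $1$ to the mean of
$1/B_{u,s}(a)$. This pair is a function of $\hist_l$, so \eqref{eq:identity}
yields
\[
\E\frac1{B_{u,s}(b)}=\E\frac1{B_{u,s}(a)}\le T^2.
\]
On the other hand,
\begin{equation}
\label{eq:binomial}
\sqrt{B_{u,s}(a)B_{u,s}(b)}
\le\Bigl(\sqrt{ab}+\sqrt{(1-a)(1-b)}\Bigr)^{u}
\le\bigl(1-(a-b)^2\bigr)^{u/2}.
\end{equation}
The left side is one term in the binomial expansion of the middle. The second
inequality is Cauchy--Schwarz for $(\sqrt a,\sqrt{1-b})$ and
$(\sqrt b,\sqrt{1-a})$. As $1-x\le e^{-x}$, we get
\[
e^{u(a-b)^2/2}\le\frac1{\sqrt{B_{u,s}(a)B_{u,s}(b)}}
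\le\frac1{2B_{u,s}(a)}+\frac1{2B_{u,s}(b)},
\]
and it remains to take expectations.
\end{proof}

\begin{theorem}{\bf(Bayesian regret bound)}
\label{thm:main}
For every prior, every deterministic policy mapping, and every $T=mL\ge2$,
Algorithm~\ref{alg:ts} has
\[
BR(T)\le10\sqrt{KL^3N^3T\log T}=10\sqrt{mKL^4N^3\log(mL)}.
\]
\end{theorem}

\begin{remark}
This is Theorem 5 of \citet{jung2019}, with the same hypotheses and an explicit
constant.
\end{remark}

\begin{proof}
For $c=(k,r,n)$, let $Y_c=L/n+\max_{l\le m}N_l(c)\Delta_l(c)^2$. By Jensen's
inequality and Lemma~\ref{lem:count}, the maximum has mean at most
$2\log\sum_l\E e^{N_l(c)\Delta_l(c)^2/2}\le2\log(mT^2)$. Since
$\sum_{n\le L}1/n\le1+\log L$,
\begin{equation}
\label{eq:sumY}
\sum_c\E Y_c\le3KL\bigl(1+\log L+2\log(mT^2)\bigr)\le3KL(1+6\log T).
\end{equation}
Each pull with label $c$ ends a wait of $n$ rounds for arm $k$, so an episode
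contains at most $L/n$ of them. If the $j$th pull with label $c$ falls in episode
$l$, then $j\le N_l(c)+L/n$, and $\Delta_l(c)\le1$ gives
\begin{equation}
\label{eq:jth}
\Delta_l(c)^2\le Y_c/j.
\end{equation}
Let $M_c$ be the total number of pulls with label $c$, so that $\sum_cM_c=NT$.
By \eqref{eq:identity}, $\E V^{\truth}_{\mu(\truth)}=\E V^{\theta_l}_{\pi_l}$.
Applying Lemma~\ref{lem:coupling} given $(\truth,\theta_l)$, then
\eqref{eq:jth}, and finally Cauchy--Schwarz, we obtain
\begin{align*}
BR(T)=\sum_{l=1}^m\E\bigl[V^{\theta_l}_{\pi_l}-V^{\truth}_{\pi_l}\bigr]
&\le LN\,\E\sum_c\sum_{j=1}^{M_c}\sqrt{Y_c/j}\\
&\le2LN\,\E\sum_c\sqrt{M_cY_c}
\le2LN\sqrt{NT\sum\nolimits_c\E Y_c}.
\end{align*}
By \eqref{eq:sumY}, this is at most $\sqrt{12KL^3N^3T(1+6\log T)}$, and
$1+6\log T\le8\log T$ for $T\ge2$.
\end{proof}

The frequentist consequence noted by \citet{jung2019} follows by their argument.

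\begin{corollary}{\bf(Frequentist regret bound)}
If $\mu$ returns an optimal policy for every parameter and $Q(\{\theta\})=q>0$,
then $R(T;\theta)\le10q^{-1}\sqrt{KL^3N^3T\log T}$ for $T\ge2$.
\end{corollary}

\begin{proof}
Optimality makes $R(T;\cdot)$ nonnegative, so $qR(T;\theta)\le BR(T)$.
\end{proof}

\section{Discussion and future directions}

The table shows what has become of each step in the proof of \citet{jung2019}.
The identity \eqref{eq:identity}, the labels, and the last use of Cauchy--Schwarz
are common to both arguments.

\begin{center}
\begin{tabular}{p{0.55\linewidth}p{0.35\linewidth}}
\toprule
Earlier proof & This proof\\
\midrule
Bellman operators, their telescoping, and a perturbation lemma for products of
Bernoulli laws & One coupling (Lemma~\ref{lem:coupling})\\
\addlinespace
Empirical means, confidence sets, Hoeffding's inequality, failure events, and the
choice of a confidence level & A count of outcomes and the binomial theorem
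(Lemma~\ref{lem:count})\\
\addlinespace
A split between small and large counts, a comparison of consecutive counts, and
the removal of an additive $KL^3N$ term & Inequality \eqref{eq:jth}, valid from
the first pull\\
\bottomrule
\end{tabular}
\end{center}

The counting argument also gives more than the theorem needs. Skipping the second
inequality in \eqref{eq:binomial} leads to the bound below, which is proved in
Appendix~\ref{app:second} and plays no part in Theorem~\ref{thm:main}. It is of
smaller order when $LN\gg\log T$.

\begin{proposition}{\bf(Smaller powers of $L$ and $N$)}
\label{prop:second}
Under the hypotheses of Theorem~\ref{thm:main},
\[
BR(T)\le12LN\sqrt{KT}\,(1+\log T).
\]
\end{proposition}

We leave two questions open.
\begin{enumerate}
\item We treat the $3L$ success probabilities of an arm as unrelated, although
five numbers determine them all. Can this structure reduce the power of $L$
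further?
\item Lemma~\ref{lem:coupling} relies on the reset to limit the cost of a
disagreement. Is there an equally short proof for the non-episodic setting of
\citet{jung2019b}?
\end{enumerate}

\appendix
\section{Proof of Proposition \ref{prop:second}}
\label{app:second}

Let $\beta(a,b)=\sqrt{ab}+\sqrt{(1-a)(1-b)}\in[0,1]$. We replace
Lemma~\ref{lem:coupling} by a version of the approximate subadditivity of the
squared Hellinger distance \citep{jayram2009, foster2024}, and include a proof
for completeness.

\begin{lemma}
\label{lem:hellinger}
In the setting of Lemma~\ref{lem:coupling}, let
$\beta_i=\beta(\omega^\theta(c_i),\omega^{\theta'}(c_i))$. Then
\[
V^{\theta'}_\pi-V^\theta_\pi\le
LN\Bigl(8\,\E\sum_{i=1}^{LN}(1-\beta_i^2)\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $p$ and $p'$ be the laws of the reward sequence in the systems $\theta$ and
$\theta'$. We work under $p$, and $\E_i$ conditions on the first $i-1$ rewards.
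Let $\Lambda_i$ be the square root of the ratio of the conditional probabilities
that $p'$ and $p$ give to the observed $i$th reward. Then $\E_i\Lambda_i=\beta_i$
and $\E_i\Lambda_i^2\le1$. Set $W_0=1$ and $W_i=\min(1,W_{i-1}\Lambda_i)$. We have
\[
\E_i(1-W_i)^2\le\E_i(1-W_{i-1}\Lambda_i)^2
\le(1-W_{i-1})^2+2W_{i-1}(1-\beta_i).
\]
The last term is at most $2(1-\beta_i^2)$, so $W=W_{LN}$ satisfies
$\E(1-W)^2\le2\,\E\sum_i(1-\beta_i^2)$. Also $W^2\le\min(1,p'/p)$. The total
variation distance between $p$ and $p'$ is therefore
\[
\E\bigl[1-\min(1,p'/p)\bigr]\le\E[1-W^2]\le2\,\E[1-W]\le2\sqrt{\E(1-W)^2}.
\]
The claim follows because the total reward lies in $[0,LN]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
Let $D_l(c)=1-\beta(\omega^{\truth}(c),\omega^{\theta_l}(c))^2\in[0,1]$. The
middle expression in \eqref{eq:binomial} equals $(1-D_l(c))^{u/2}$. Hence
Lemma~\ref{lem:count}, \eqref{eq:sumY}, and \eqref{eq:jth} hold with the same
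proofs when $\Delta_l(c)^2$ is replaced by $D_l(c)$ throughout, including in
$Y_c$. Let $S_l$ be the sum of $D_l(c)$ over the pulls of episode $l$. Since
$M_c\le T$,
\[
\sum_{l=1}^m\E S_l\le\sum_c\E Y_c\sum_{j=1}^T\frac1j\le18KL(1+\log T)^2.
\]
By \eqref{eq:identity}, Lemma~\ref{lem:hellinger}, and Cauchy--Schwarz,
\[
BR(T)\le LN\Bigl(8m\sum_{l=1}^m\E S_l\Bigr)^{1/2}\le12LN\sqrt{KT}\,(1+\log T).
\qedhere
\]
\end{proof}

\end{document}
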